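# A Short Convergence Proof for Natural Actor-Critic in Mean-Field Games with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field games (MFGs) make reinforcement learning tractable in systems with many competing agents. Mao et al. (NeurIPS 2022) showed that an online natural actor-critic algorithm with log-linear policies approaches the regularized Nash equilibrium at the rate $\widetilde O(T^{-1/5})$, up to approximation and statistical errors. Their proof tracks the KL divergence from a moving best response, and therefore needs a perturbation analysis of that divergence. We prove the theorem under the same assumptions without this analysis. We telescope the log-likelihood of the current policy, which is linear in the occupancy measure of the best response, so that one summation by parts accounts for all the non-stationarity. The only results quoted are Hoeffding's lemma and Pinsker's inequality. The resulting bound is explicit and slightly stronger, and the same argument gives the rate $O(T^{-1/4})$ with retuned step sizes.

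## 1 Introduction

When many self-interested users share a resource such as a cloud cluster, it is impractical for each of them to model all the others. A mean-field game [1, 2] replaces the other users by the distribution of their states. An equilibrium can then be learned *online*, by alternating one step of policy improvement with one step of population evolution [3]. Motivated by serverless computing, Mao et al. [4] combined this scheme with linear function approximation. Their main result [4, Theorem 1] is a finite-time convergence guarantee for the resulting natural actor-critic (NAC) algorithm.

The difficulty in analyzing an online method is that the best response $\pi_t^\star$ moves while the policy $\pi_t$ pursues it. The existing proofs [3, 4] derive a recursion for an average of $\mathrm{KL}(\pi_t^\star\|\pi_t)$. Advancing the recursion means replacing $\pi_t^\star$ by $\pi_{t+1}^\star$ inside the divergence, which is not Lipschitz near the boundary of the simplex. In [4] this takes the Boltzmann formula for optimal policies, a bound on the optimal Q-function, a lower bound on $\pi_t^\star$, a local Lipschitz estimate for the divergence, and a separate estimate for the change in the state distribution.

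In this paper, we observe that the recursion is unnecessary. The part of the divergence that causes the trouble is the entropy of $\pi_t^\star$, and this part cancels within each policy update. What remains is the increment of the bounded function $\log\pi_t$, integrated against a slowly varying measure. Such increments can be summed directly.

**Contributions.** (1) We give a short, self-contained proof of [4, Theorem 1]. It uses no formula or lower bound for the optimal policy, no quantitative bound on value functions, and no continuity property of the KL divergence. (2) The bound has no hidden logarithms, and it replaces the factor $|\mathcal A|e^{2R/\lambda}$ obtained in [4] by its square root. Here $R$ is the clipping radius and $\lambda$ is the regularization level. An example shows that the exponent $R/\lambda$ cannot be lowered. (3) A few more lines give the rate $O(T^{-1/4})$ for the same algorithm with different step sizes.

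**Related Work.** The closest analyses are those of Mao et al. [4] and of Xie et al. [3], on which [4] builds. We keep their treatment of the population update as a perturbed contraction. Zhang et al. [5] obtain the rate $\widetilde O(T^{-1/3})$ for a related method in finite-horizon graphon games, assuming Lipschitz rewards and transitions and a critic that is accurate uniformly over actions. Other guarantees cover policy mirror ascent [6], herding games [7] and trust-region methods [8]. These concern different algorithms and hypotheses, and do not contain the theorem considered here.

In a fixed Markov decision process (MDP), natural policy gradient [9] with log-linear policies was analyzed by Agarwal et al. [10] and, with entropy regularization, by Cayci et al. [11]. Our Lemma 1 is a form of the one-step inequality in [11, 4] with a shorter derivation, which includes the performance difference identity of [12]. The bound on the iterates and the Cauchy–Schwarz change of measure in Appendix A also come from [11]. We prove all of these in full.

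The summation device comes from online learning. Shifting regret bounds for entropic mirror descent appear in Herbster and Warmuth [13], and Cesa-Bianchi et al. [14] prove such bounds by Hoeffding's lemma followed by summation by parts. Path lengths of occupancy measures are used for online MDPs in [15]. Our contribution is to show that the device of [14], applied to the occupancy measures of the best responses, replaces the tracking analysis of [3, 4].

## 2 Preliminaries

We use the model of [4]. A representative agent has a state space $\mathcal S$, a finite action space $\mathcal A$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. A mean-field state $\mu\in\Delta(\mathcal S)$ determines an MDP with rewards $r_\mu(s,a)\in[0,1]$ and transitions $P(\cdot|s,a,\mu)$.

We write $\langle\nu,f\rangle$ for the integral of $f$ against $\nu$. For a function $v$ on $\mathcal S$, let $v(\rho)=\langle\rho,v\rangle$ and $(P_\mu v)(s,a)=\langle P(\cdot|s,a,\mu),v\rangle$. The state space may be infinite. If it is uncountable, sums over states are integrals and ratios of distributions are densities.

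**Entropy Regularization.** Fix $\lambda>0$, which we omit from the notation. The value function and the visitation distribution of a Markov policy $\pi$ are

$$V_\mu^\pi(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^k\big(r_\mu(s_k,a_k)-\lambda\log\pi(a_k|s_k)\big)\,\Big|\,s_0=s\Big],\qquad d_\mu^\pi(s)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P(s_k=s\mid s_0\sim\rho).$$

The soft and shifted Q-functions are $Q_\mu^\pi=r_\mu+\gamma P_\mu V_\mu^\pi$ and $q_\mu^\pi=Q_\mu^\pi-\lambda\log\pi$. Thus $V_\mu^\pi(s)=\sum_a\pi(a|s)q_\mu^\pi(s,a)$.

**Policy Parameterization.** Given features $\phi_{s,a}\in\mathbb R^d$ with $\|\phi_{s,a}\|_2\le1$, the log-linear policy with parameter $\theta$ is $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$.

**Mean-field Equilibrium.** Let $\Gamma_1(\mu)$ be the optimal regularized policy in the MDP determined by $\mu$. It need not be log-linear. Let

$$\Gamma_2(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a|s)P(\cdot|s,a,\mu)$$

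be the population distribution after one step under $\pi$.

**Definition 1.** *A regularized Nash equilibrium is a pair $(\pi^\star,\mu^\star)$ with $\pi^\star=\Gamma_1(\mu^\star)$ and $\mu^\star=\Gamma_2(\pi^\star,\mu^\star)$.*

Fix such a pair and put $d^\star=d_{\mu^\star}^{\pi^\star}$. Policies are compared by $D(\pi,\pi')=\mathbb E_{s\sim d^\star}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$.

## 3 Natural Actor-Critic with Linear Function Approximation

Algorithm 1 restates the method of [4]. As in the proof given there, the step sizes are constant during a run and may depend on its length $T$. We write $\pi_t=\pi_{\theta_t}$, and $V_t,Q_t,q_t$ for the value functions of $\pi_t$ under $\mu_t$.

> **Algorithm 1: Online NAC [4]**
>
> **Input:** $\mu_0$, a radius $R>0$, and step sizes $\beta$ and $\eta=\alpha/\lambda$ with $\alpha,\beta\in(0,1]$. Set $\theta_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. *Policy evaluation:* obtain $\hat q_t$ satisfying (1).
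> 2. *Gradient estimation:* obtain $\hat w_t$ with $\|\hat w_t\|_2\le R$ satisfying (2).
> 3. *Mean-field update:* $\mu_{t+1}=(1-\beta)\mu_t+\beta\,\Gamma_2(\pi_t,\mu_t)$.
> 4. *Policy update:* $\theta_{t+1}=\theta_t+\eta g_t$, where $g_t=\hat w_t-\lambda\theta_t$.

To state the oracle conditions, define a centering operator and a norm by

$$[f]_t(s,a)=f(s,a)-\sum_b\pi_t(b|s)f(s,b),\qquad \|f\|_{(t)}^2=\mathbb E_{s\sim d_{\mu_t}^{\pi_t},\,a\sim\pi_t(\cdot|s)}\big[f(s,a)^2\big].$$

In this notation $\nabla_\theta\log\pi_t=[\phi]_t$. The advantage is $A_t=[Q_t]_t$, and its estimate is $\hat A_t=[\hat q_t+\lambda\log\pi_t]_t$. The oracles satisfy

$$\|\hat q_t-q_t\|_{(t)}^2\le\varepsilon_{\rm critic},\tag{1}$$

$$\|\hat w_t^\top[\phi]_t-\hat A_t\|_{(t)}^2\le\min_{\|w\|_2\le R}\|w^\top[\phi]_t-\hat A_t\|_{(t)}^2+\varepsilon_{\rm actor}.\tag{2}$$

An oracle that competes with all $w\in\mathbb R^d$ also satisfies (2). Finally, let

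$$\varepsilon_{\rm approx}=\sup_t\min_{\|w\|_2\le R}\|w^\top[\phi]_t-A_t\|_{(t)}^2,\qquad\varepsilon_{\rm total}=\varepsilon_{\rm approx}+\varepsilon_{\rm actor}+\varepsilon_{\rm critic}.$$

## 4 Convergence Analysis

This section states the results, and Appendices A and B contain the complete proof of the theorem. Let $\pi_t^\star=\Gamma_1(\mu_t)$, $d_t^\star=d_{\mu_t}^{\pi_t^\star}$ and $\sigma_t=\mathbb E_{s\sim d_t^\star}\mathrm{KL}(\pi_t^\star(\cdot|s)\|\pi_t(\cdot|s))$. We work with the occupancy measure of the best response, the log-likelihood of $\pi_t$ relative to the uniform policy, and the regression residual:

$$\nu_t(s,a)=d_t^\star(s)\pi_t^\star(a|s),\qquad\ell_t(s,a)=\log\big(|\mathcal A|\,\pi_t(a|s)\big),\qquad e_t=\hat w_t^\top[\phi]_t-A_t.$$

The first result says that, up to errors, an update raises the expected log-likelihood by at least $\alpha\sigma_t$.

**Lemma 1.** *(Likelihood improvement). At every iteration,*

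$$\alpha\sigma_t\le\langle\nu_t,\ell_{t+1}-\ell_t\rangle-\eta\langle\nu_t,e_t\rangle+2\eta^2R^2.\tag{3}$$

The following assumptions are those of [4].

**Assumption 1.** *For all $\mu,\mu'$, we have $\|d_\mu^{\Gamma_1(\mu)}-d_{\mu'}^{\Gamma_1(\mu')}\|_1\le d_0\|\mu-\mu'\|_1$.*

**Assumption 2.** *(Concentrability). For every $t$, the densities below exist and satisfy*

$$\sup_s\frac{d_t^\star(s)}{d^\star(s)}\le C_1,\qquad\mathbb E_{d_t^\star}\Big[\Big(\frac{d^\star}{d_t^\star}\Big)^2\Big]\le C_2^2,\qquad\mathbb E_{d_{\mu_t}^{\pi_t}}\Big[\Big(\frac{d_t^\star}{d_{\mu_t}^{\pi_t}}\Big)^2\Big]\le C_3^2.$$

**Assumption 3.** *(Lipschitz operators). For all $\pi,\pi',\mu,\mu'$,*

$$\begin{aligned}D(\Gamma_1(\mu),\Gamma_1(\mu'))&\le d_1\|\mu-\mu'\|_1,\\ \|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_1&\le d_2D(\pi,\pi'),\\ \|\Gamma_2(\pi,\mu)-\Gamma_2(\pi,\mu')\|_1&\le d_3\|\mu-\mu'\|_1.\end{aligned}$$

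Under these assumptions $\nu_t$ moves by $O(\beta)$ per step, while clipping keeps $\ell_t$ bounded. The first term on the right of (3) therefore sums to $O(1+\beta T)$ for fixed $\lambda$. This controls the average error

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\big(D(\pi_t,\pi^\star)+\|\mu_t-\mu^\star\|_1\big).$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\bar d=1-d_1d_2-d_3>0$, and let the oracles satisfy (1) and (2). Put*

$$K=d_0+C_1d_1,\qquad M=\sqrt2\,C_2\Big(1+\frac{(1+d_1)d_2}{\bar d}\Big),\qquad\delta=C_3\,e^{R/\lambda}\sqrt{6|\mathcal A|\,\varepsilon_{\rm total}}.$$

*For all $\lambda>0$, $\alpha,\beta\in(0,1]$ and $T\ge1$, Algorithm 1 satisfies*

$$\mathcal E_T\le\frac{2(1+d_1)}{\bar d\beta T}+M\sqrt{\frac{2R(1+2K\beta T)}{\lambda\alpha T}+\frac{2R^2\alpha}{\lambda^2}+\frac\delta\lambda}.\tag{4}$$

*In particular, the step sizes of [4], namely $\eta=\Theta(T^{-2/5})/\lambda$ and $\beta=\Theta(T^{-4/5})$, give*

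$$D\Big(\pi^\star,\frac1T\sum_{t=0}^{T-1}\pi_t\Big)+\Big\|\mu^\star-\frac1T\sum_{t=0}^{T-1}\mu_t\Big\|_1\le\mathcal E_T=O\Bigg(\frac{1+1/\lambda}{T^{1/5}}+\sqrt{\frac{|\mathcal A|^{1/2}e^{R/\lambda}\varepsilon_{\rm total}^{1/2}}{\lambda}}\Bigg).\tag{5}$$

*The implied constant depends only on $R$ and on the constants in the assumptions and step sizes.*

**Comparison with the original statement.** The bound printed in [4] is

$$\widetilde O\Bigg(\frac1{\lambda T^{1/5}}+\sqrt{\frac{|\mathcal A|\exp(1/\lambda)\,\varepsilon_{\rm total}^{1/2}}{\lambda}}\Bigg).\tag{6}$$

For each fixed $\lambda$, (5) implies (6). As a statement uniform in $\lambda$, (6) relies on two conventions that are visible in its proof. First, $\lambda$ is treated as bounded above (equations (16)–(17) of [4]). Second, $\exp(1/\lambda)$ abbreviates $\exp(2R/\lambda)$ (equations (14)–(15) of [4]). With these conventions (5) again implies (6), and for $R\le1$ it gives the exponent exactly as printed. Appendix C shows that a uniform version of (6) is false for unbounded $\lambda$, and also false with the literal exponent $1/\lambda$ when $R>1$.

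**Comparison with the original proof.** We never compare $\sigma_{t+1}$ with $\sigma_t$. Lemmas 3, 4 and 5 of [4], which serve that comparison, give way to the triangle inequality (10) and the summation (11) below. The expansion in features that occupies much of the proof of Lemma 8 of [4] gives way to the identity (7). Optimality of $\pi_t^\star$ is used only once, through the scalar inequality $V_{\mu_t}^{\pi_t^\star}(\rho)\ge V_t(\rho)$.

The proof charges only for the distance that the population actually travels. Since the population slows down near equilibrium, a faster rate follows.

**Corollary 1.** *Under the hypotheses of Theorem 1, the step sizes $\eta=T^{-1/2}/\lambda$ and $\beta=T^{-3/4}$ give (5) with $T^{1/4}$ in place of $T^{1/5}$.*

## 5 Concluding Remarks

We have derived the convergence of online NAC in mean-field games from a one-step likelihood inequality, a summation by parts, and the contraction of the population update. The argument uses no structure of the best response. It therefore also applies when $\Gamma_1(\mu)$ maximizes $V_\mu^\pi(\rho)$ over a restricted class containing the iterates, provided the assumptions hold for that map. We do not know the best rate attainable over all step sizes under Assumptions 1–3.

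## A Technical Lemmas

We quote two textbook facts [16].

- *Hoeffding's lemma:* if $X$ has mean zero and lies in an interval of length $b$, then $\log\mathbb Ee^X\le b^2/8$.
- *Pinsker's inequality:* $\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p')$ for probability distributions $p,p'$.

**Lemma 2.** *(Bounded iterates, after [11]). For all $t$, $\|g_t\|_2\le2R$ and $|\ell_t|\le2R/\lambda$.*

*Proof.* Since $\theta_0=0$ and $\lambda\theta_{t+1}=(1-\alpha)\lambda\theta_t+\alpha\hat w_t$, the vector $\lambda\theta_t$ stays in the ball of radius $R$. This bounds $g_t$. It also places every logit $\theta_t^\top\phi_{s,a}$ in $[-R/\lambda,R/\lambda]$, so $e^{-2R/\lambda}\le|\mathcal A|\pi_t(a|s)\le e^{2R/\lambda}$. $\square$

**Lemma 3.** *(Residual). Under (1), (2) and Assumption 2, $|\langle\nu_t,e_t\rangle|\le\delta$.*

*Proof.* Centering does not increase $\|\cdot\|_{(t)}$, so $\hat A_t-A_t=[\hat q_t-q_t]_t$ has norm at most $\sqrt{\varepsilon_{\rm critic}}$. Take square roots in (2), and use the triangle inequality to replace $\hat A_t$ by $A_t$ on both sides. This gives

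$$\|e_t\|_{(t)}\le\sqrt{\varepsilon_{\rm approx}}+\sqrt{\varepsilon_{\rm actor}}+2\sqrt{\varepsilon_{\rm critic}}\le\sqrt{6\varepsilon_{\rm total}}.$$

By Cauchy–Schwarz, Assumption 2 and Lemma 2,

$$\langle\nu_t,e_t\rangle^2\le\|e_t\|_{(t)}^2\sum_s\frac{d_t^\star(s)^2}{d_{\mu_t}^{\pi_t}(s)}\sum_a\frac{\pi_t^\star(a|s)^2}{\pi_t(a|s)}\le6\varepsilon_{\rm total}\,C_3^2\,|\mathcal A|e^{2R/\lambda}=\delta^2.\qquad\square$$

## B Proofs for Section 4

### B.1 Proof for Lemma 1

Let $h=g_t^\top[\phi]_t$. Centering removes functions of the state, so $\theta_t^\top[\phi]_t=[\log\pi_t]_t$. Hence

$$h=e_t+[Q_t-\lambda\log\pi_t]_t=e_t+q_t-V_t.\tag{7}$$

At each state, $\pi_{t+1}$ is proportional to $\pi_te^{\eta h}$. Moreover, $h(s,\cdot)$ has mean zero under $\pi_t(\cdot|s)$ and lies in an interval of length $2\|g_t\|_2\le4R$. Hoeffding's lemma gives the pointwise bound

$$\ell_{t+1}-\ell_t=\eta h-\log\mathbb E_{\pi_t}e^{\eta h}\ge\eta(e_t+q_t-V_t)-2\eta^2R^2.\tag{8}$$

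Along a trajectory of $\pi_t^\star$ under $\mu_t$, the discounted sum of $\gamma V_t(s_{k+1})-V_t(s_k)$ telescopes to $-V_t(s_0)$. Thus $\langle\nu_t,\gamma P_{\mu_t}V_t-V_t\rangle=-(1-\gamma)V_t(\rho)$, and

$$\begin{aligned}\langle\nu_t,q_t-V_t\rangle&=\lambda\sigma_t+\langle\nu_t,r_{\mu_t}-\lambda\log\pi_t^\star\rangle+\langle\nu_t,\gamma P_{\mu_t}V_t-V_t\rangle\\&=\lambda\sigma_t+(1-\gamma)\big(V_{\mu_t}^{\pi_t^\star}(\rho)-V_t(\rho)\big)\ \ge\ \lambda\sigma_t.\end{aligned}\tag{9}$$

Integrating (8) against $\nu_t$ and applying (9) proves (3). $\square$

### B.2 Proof for Theorem 1

**Policy.** By the triangle inequality and Assumptions 1–3,

$$\|\nu_t-\nu_{t-1}\|_1\le\|d_t^\star-d_{t-1}^\star\|_1+C_1D(\pi_t^\star,\pi_{t-1}^\star)\le K\|\mu_t-\mu_{t-1}\|_1.\tag{10}$$

Let $L=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_1$. The mean-field update gives $L\le2\beta T$. Since $\ell_0=0$, summation by parts and Lemma 2 yield

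$$\sum_{t=0}^{T-1}\langle\nu_t,\ell_{t+1}-\ell_t\rangle=\langle\nu_{T-1},\ell_T\rangle+\sum_{t=1}^{T-1}\langle\nu_{t-1}-\nu_t,\ell_t\rangle\le\frac{2R}\lambda(1+KL).\tag{11}$$

Sum (3), apply Lemma 3, and divide by $\alpha T$:

$$\frac1T\sum_{t<T}\sigma_t\le\frac{2R(1+KL)}{\lambda\alpha T}+\frac{2R^2\alpha}{\lambda^2}+\frac\delta\lambda.\tag{12}$$

**Population.** Let $x_t=\|\mu_t-\mu^\star\|_1$, $y_t=D(\pi_t,\pi^\star)$ and $\tau_t=D(\pi_t,\pi_t^\star)$. Definition 1 and Assumption 3 give

$$y_t\le\tau_t+d_1x_t,\qquad\|\Gamma_2(\pi_t,\mu_t)-\mu^\star\|_1\le d_2y_t+d_3x_t.\tag{13}$$

Hence $x_{t+1}\le(1-\beta\bar d)x_t+\beta d_2\tau_t$. Summing and using $x_0\le2$, we get $\bar d\sum_{t<T}x_t\le2/\beta+d_2\sum_{t<T}\tau_t$. Also $\tau_t\le C_2\sqrt{2\sigma_t}$, by Cauchy–Schwarz under $d_t^\star$, Assumption 2 and Pinsker's inequality. By concavity of the square root,

$$\mathcal E_T\le\frac1T\sum_{t<T}\big(\tau_t+(1+d_1)x_t\big)\le\frac{2(1+d_1)}{\bar d\beta T}+M\sqrt{\frac1T\sum_{t<T}\sigma_t}.\tag{14}$$

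Inserting (12) and $L\le2\beta T$ proves (4). The first inequality in (5) is convexity of the two distances. The rate follows by substituting $\alpha=\Theta(T^{-2/5})$ and $\beta=\Theta(T^{-4/5})$ into (4) and using $\lambda^{-1/2}\le1+1/\lambda$. $\square$

### B.3 Proof for Corollary 1

By (13) and $d_3<1$, we have $\|\mu_{t+1}-\mu_t\|_1\le\beta(d_2y_t+2x_t)$. Therefore $L\le(2+d_2)\beta T\mathcal E_T$.

Use this bound in (12) and (14), with $\alpha=T^{-1/2}$ and $\beta=T^{-3/4}$. Write $B=(1+1/\lambda)T^{-1/4}+\sqrt{\delta/\lambda}$. For a constant $c$ depending only on $R$ and the assumptions, we obtain

$$\mathcal E_T\le cB+c\sqrt{B\mathcal E_T}\le(c+c^2/2)B+\mathcal E_T/2.$$

Hence $\mathcal E_T=O(B)$. $\square$

## C Dependence on the Regularization Level

This appendix is not used in the proof of Theorem 1. It justifies the reading of (6) given in Section 4.

**Proposition 1.** *Fix $R>0$, and take $\alpha=T^{-2/5}$ and $\beta=T^{-4/5}$. There is a family of two-action games, indexed by $\lambda$, that satisfies the hypotheses of Theorem 1 with constants depending only on $R$ and has the following properties.*

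*(a) For every $\lambda$, exact oracles give $\varepsilon_{\rm total}=0$, and the left side of (5) is $\Omega(T^{-1/5})$ uniformly in $\lambda$.*

*(b) For $\lambda=1/\log T$, there are oracles with $\varepsilon_{\rm total}=O(e^{-2R/\lambda})$ for which the left side of (5) stays bounded away from zero as $T\to\infty$.*

Part (a) rules out a bound that vanishes as $\lambda\to\infty$. In the setting of (b), expression (6) with $e^{c/\lambda}$ in place of $\exp(1/\lambda)$ is $\widetilde O(T^{-1/5}+T^{-(R-c)/2})$. Hence no exponent $c/\lambda$ with $c<R$ is valid.

*Proof.* **The games.** Choose $\gamma$ with $\gamma^2/(1-\gamma^2)=2R$. Let $\mathcal S=\{\mathsf o,\mathsf u_1,\mathsf u_{-1},\mathsf z\}$ and $\mathcal A=\{1,-1\}$, and let $\rho$ be uniform. Every transition leads to $\mathsf z$ with probability $1-\gamma$. Otherwise, action $a$ takes $\mathsf o$ to $\mathsf u_a$, and the other states stay in place. The reward is $f(\mu)\in[0,1]$ at $\mathsf u_1$ and zero elsewhere. The features are scalar, with $\phi_{\mathsf o,a}=a$ and all others zero.

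Away from $\mathsf o$, the iterates and the best responses are uniform. For any such policy, $Q(\mathsf o,1)-Q(\mathsf o,-1)=2Rf(\mu)$. Thus $A_t=Rf(\mu_t)[\phi]_t$ and $\varepsilon_{\rm approx}=0$. The state $\mathsf o$ is never re-entered, so the best response there solves a one-step problem. It plays $-1$ with probability $p(\mu)=(1+e^{2Rf(\mu)/\lambda})^{-1}$. Define $f$ by requiring

$$p(\mu)=\max\big\{(1+e^{2R/\lambda})^{-1},\ \kappa\,(\mu(\mathsf z)-\tfrac12)\big\},\qquad\kappa=(1-\gamma)^2/8.$$

The right side lies between $(1+e^{2R/\lambda})^{-1}$ and $1/2$, so $f(\mu)\in[0,1]$.

Every visitation distribution is at least $(1-\gamma)/4$ at each state and is affine in $\pi(\cdot|\mathsf o)$. Also $2|p(\mu)-p(\mu')|\le\kappa\|\mu-\mu'\|_1$. The assumptions therefore hold with

$$d_0=d_1=\kappa,\qquad C_1=C_2=C_3=d_2=\frac4{1-\gamma},\qquad d_3=\gamma,\qquad\bar d=\frac{1-\gamma}2.$$

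The equilibrium $\mu^\star$ is the point mass at $\mathsf z$. Let $\mu_0$ be the point mass at $\mathsf o$. Whatever the policies, $1-\mu_t(\mathsf z)=(1-(1-\gamma)\beta)^t$.

**Part (a).** The population error does not depend on $\lambda$, and equals

$$\frac2T\sum_{t<T}\big(1-(1-\gamma)\beta\big)^t\sim\frac{2}{1-\gamma}\,T^{-1/5}.$$

**Part (b).** Use an exact critic and return $\hat w_t=R$ at every step. Then $\theta_t=(1-(1-\alpha)^t)R/\lambda$.

If $t\le1/(2\beta)$, then $\mu_t(\mathsf z)\le\beta t\le1/2$, so $f(\mu_t)=1$ and the actor is exact. If $t>1/(2\beta)$ and $T$ is large, then $(1-\alpha)^t\le\exp(-T^{2/5}/2)\le\lambda$, and so

$$\pi_t(-1|\mathsf o)\le e^{-2\theta_t}\le e^{2R}e^{-2R/\lambda}.$$

The actor's loss is at most $4R^2\pi_t(-1|\mathsf o)$. Hence $\varepsilon_{\rm total}=O(e^{-2R/\lambda})$.

The iterations with $t\le1/(2\beta)$ form a vanishing fraction of the run, so the average of $\pi_t(-1|\mathsf o)$ tends to zero. On the other hand, $\pi^\star(-1|\mathsf o)\ge\kappa/2$ and $d^\star(\mathsf o)=(1-\gamma)/4$. The policy error in (5) is therefore at least $(1-\gamma)\kappa/4-o(1)$. $\square$
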